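# The Cost of an Inexact Valuation Estimate in Distribution-free Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many contextual pricing policies estimate each customer's mean valuation and then learn the unknown noise distribution with that estimate held fixed. For this second step, Luo, Sun and Liu prove a regret of $\tilde O(T^{2/3})+O(\epsilon T)$, where $\epsilon$ bounds the estimation error. They also show that the linear term is unavoidable in a bandit relaxation. We determine how $\epsilon$ enters the pricing problem itself when the estimates have a density bounded above and below. Under their Lipschitz and quadratic conditions, the minimax regret is $\tilde\Theta(T^{3/5}+\epsilon T)$ for deterministic policies and $\tilde\Theta(T^{3/5}+\epsilon^2T)$ for randomized ones. The revenue may have any number of modes. For $\beta$-smooth noise we prove a further lower bound $\min\{\epsilon^{2-2/\beta}T,\,T^{(2\beta-1)/(4\beta-3)}\}$, so the regret has a plateau on which a better estimate does not help. Our bounds match up to logarithms for $2\le\beta\le3$, and up to an additional $\sqrt T$ for larger $\beta$. Finally, we construct a market in which their full policy has linear regret.

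## 1 Introduction

In the linear valuation model, a customer with covariate $x_t$ buys when $x_t^\top\theta_0+z_t$ exceeds the posted price. Neither $\theta_0$ nor the distribution $F$ of $z_t$ is known. The DIP policy of Luo, Sun and Liu (2021) works in episodes. Within an episode it fixes an estimate $\hat\theta$ and uses the covariate only through the *score* $x_t^\top\hat\theta$. A seller who receives valuations from an external prediction model faces the same problem.

Their Proposition 3 bounds the regret of an episode of length $T$ by $\tilde O(T^{2/3})+O(\epsilon T)$, with $\epsilon=\|\hat\theta-\theta_0\|_1$. Their Proposition 2 gives a lower bound linear in the perturbation, but for perturbed linear bandits rather than for markets. It therefore does not tell us what an estimation error costs a seller.

We show that, for smoothness $\beta\ge2$, the regret of randomized and deterministic policies is governed by

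$$
\rho_{\rm ran}=T^{\frac{\beta+1}{3\beta-1}}+\min\Big\{\epsilon^{2-2/\beta}T,\;T^{\frac{2\beta-1}{4\beta-3}}\Big\}+\epsilon^2T,
\qquad
\rho_{\rm det}=T^{\frac{\beta+1}{3\beta-1}}+\epsilon^{2-2/\beta}T. \tag{1}
$$

The case $\beta=2$ covers the conditions of Luo et al. Their term $\epsilon T$ is optimal among deterministic policies, which include their pricing routine, but randomization squares the error. For $\beta=3$ there are four regimes.

| Error $\epsilon$ | below $T^{-3/8}$ | $T^{-3/8}$ to $T^{-1/3}$ | $T^{-1/3}$ to $T^{-2/9}$ | above $T^{-2/9}$ |
|---|---|---|---|---|
| Randomized | $T^{1/2}$ | $\epsilon^{4/3}T$ | $T^{5/9}$ | $\epsilon^2T$ |
| Deterministic | $T^{1/2}$ | $\epsilon^{4/3}T$ | $\epsilon^{4/3}T$ | $\epsilon^{4/3}T$ |

The plateau arises because the seller has two ways to learn the slope of demand. Comparing customers with different scores is free, but a very small score-dependent error can erase all the information in that comparison. Randomizing the price at a given score tolerates much larger errors, but it costs revenue. On the plateau the seller is paying for these experiments.

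The error also need not vanish as data accumulate. In Section 4 the logistic regression inside DIP is misled by near-optimal prices, and the regret of DIP is $\Omega(T)$.

### 1.1 Related Work

**Contextual pricing with unknown noise.** For Lipschitz $F$ the minimax exponent is $2/3$ (Xu and Wang, 2022; Tullii et al., 2024). Luo et al. (2022) proved a $T^{3/5}$ lower bound under the additional quadratic condition. Wang and Chen (2025) attained that rate for twice-smooth noise under a shape condition. Gong et al. (2026) treat smooth noise with multimodal revenue, and Chai et al. (2026) use feature diversity as a source of exploration. These works seek the best rate when the seller estimates the valuation model. Our contribution is the minimax dependence on a given error $\epsilon$.

**Estimation error and price experiments.** A quadratic dependence on the error is familiar when the optimal price is unique and stable (Javanmard and Nazerzadeh, 2019). The closest work is Fan et al. (2026), who learn the optimal price as a function of an estimated index under strong unimodality. The exponent $(2\beta-1)/(4\beta-3)$ comes from their work, as does the use of bumps that shift the optimal price locally. Our lower bound hides such bumps behind the estimation error even when scores are uniform, and our upper bounds need no unimodality.

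Uninformative prices go back to Broder and Rusmevichientong (2012), and random price shocks as a remedy for misspecification to Nambiar et al. (2019). Liu et al. (2024) separate deterministic from randomized policies, by a dimension factor, in corrupted linear bandits.

**Bandit algorithms.** We use adaptive binning (Perchet and Rigollet, 2013; Chen and Gallego, 2021), local polynomials (Wang et al., 2021) and Exp3 (Auer et al., 2002). In place of unimodality we use a quantitative form of the monotonicity argument of Myerson (1981).

### 1.2 Notation and Paper Organization

Positive constants $c,C$ depend only on the parameters $\beta,L,p_{\max}$ below and may change between lines. We write $|I|$ for the length of an interval, set $k=\lceil\beta\rceil-1$, and assume $T\ge2$. Section 2 gives the model and the policy, Section 3 the regret bounds, and Section 4 the example. Section 5 concludes. Proofs are in the Appendix.

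## 2 Methodology

### 2.1 Problem Setting

In period $t\le T$ the seller sees a score $q_t$, posts $p_t\in[0,p_{\max}]$, and observes
$$y_t=1\{q_t+e_t+z_t\ge p_t\}.$$
The noises $z_t$ are i.i.d. with unknown survival function $S=1-F$. The error $e_t$ is unobserved and satisfies $|e_t|\le\epsilon$ for a known $\epsilon\in[0,1]$. It may depend on the past and on $q_t$, but it is fixed before $z_t$ and the seller's random draw for period $t$. In Luo et al. (2021), $e_t=x_t^\top(\theta_0-\hat\theta)$, and their analysis also lets $x_t$ depend on the past.

Let $f_q(p)=pS(p-q)$ and $V(q)=\sup_{p\ge0}f_q(p)$. The regret is
$$R_T=\sum_{t\le T}\big[V(q_t+e_t)-f_{q_t+e_t}(p_t)\big].$$

**Assumption 1.** Each $q_t$ is drawn independently of the past from a fixed density on $[0,1]$ with values in $[1/L,L]$.

**Assumption 2.** $S$ is $L$-Lipschitz. For each $q\in[-1,2]$, we have $V(q)\ge1/L$, and $f_q$ has a maximizer $p^*(q)\le p_{\max}-1/L$ such that $V(q)-f_q(p)\le L(p-p^*(q))^2$ on $[0,p_{\max}]$.

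**Assumption 3** (imposed only if $\beta>2$). The first $k$ derivatives of $S$ are bounded by $L$, and $S^{(k)}$ is $(\beta-k)$-Hölder with constant $L$.

Assumption 2 consists of the two assumptions of Luo et al., imposed on an interval of means, with the optimum kept away from the boundary and from zero revenue. Let $\mathcal R_{\rm ran}$ be the minimax value of $\mathbb ER_T$ over all markets satisfying these assumptions. Let $\mathcal R_{\rm det}$ be the same value for deterministic policies.

We write prices as $p=q+u$ and call $u$ the *offset*. Put
$$u^*(q)=p^*(q)-q,\qquad \Delta_q(u)=V(q)-(q+u)S(u).$$
The one-period regret is then $r(q,e,u)=\Delta_{q+e}(u-e)$.

### 2.2 The Corridor Policy

The policy has a randomized and a deterministic version. Both take a bandwidth $h$ and set
$$\eta=h^{\beta-1},\qquad s=h^{\beta/2}/16,\qquad \Lambda=C_0\log T.$$
The constants $C_0,C_1,c_0,\lambda_0$ are fixed in the proofs.

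#### 2.2.1 Outer Algorithm

Partition $[0,1]$ into bins of length $\lambda_0$. Each bin $I$ carries an interval $W$ of offsets, called its *corridor*. An initial bin with midpoint $m$ has $W=[\frac1{2L}-m,\ p_{\max}-\frac1{2L}-m]$. Each bin serves the customers whose scores fall in it, as follows.

1. If $|W|=h$, the bin is *thin* and runs Inner Algorithm B.
2. Otherwise it runs Inner Algorithm A, which returns a set $A$ and an interval $W'\subseteq W$. If $|W'|\le|W|/2$, shrink $W$ to a subinterval of length $\max\{|W'|,h\}$ containing $W'$, and return to step 1.
3. If $|W'|>|W|/2$, the bin *stalls*. If $|I|\ge4\eta$, replace it by its two halves, each with corridor $W$.
4. A stalled bin with $|I|<4\eta$ is *terminal*. The deterministic version posts a fixed offset from $A$. The randomized version runs Exp3 on the $K$ offsets in $W\cap s\mathbb Z$, with learning rate $h^\beta/K$.

To *measure* $K$ offsets to accuracy $\alpha$, a bin uses its next $n=K\lceil\Lambda\alpha^{-2}\rceil$ customers. The randomized version draws each $u_t$ uniformly from these offsets, and the deterministic version cycles through them. Both set
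$$\hat S(u)=\frac Kn\sum_t y_t1\{u_t=u\}.$$

#### 2.2.2 Inner Algorithm A

Let $m$ be the midpoint of $I$, $\delta=|I||W|$ and $A_1=W\cap s\mathbb Z$. For $j=1,\dots,\lceil\log_2(1/\delta)\rceil$:

1. In each piece $[ih/16,(i+1)h/16)$, choose $k+1$ points of $A_j$ with the largest absolute Vandermonde determinant. Choose all the points if there are fewer.
2. Measure the chosen points of all pieces together, to accuracy $2^{-j}$. Extend $\hat S$ to $A_j$ by polynomial interpolation in each piece.
3. Let $A_{j+1}$ contain those $u\in A_j$ for which $(m+u)\hat S(u)$ is within $C_12^{-j}$ of its maximum over $A_j$.

Return the final set $A$ and the interval $W'$ of points of $W$ within distance $s$ of the convex hull of $A$. When $\beta=2$, each piece has one grid point and nothing is interpolated.

#### 2.2.3 Inner Algorithm B

If $\beta=2$, post any fixed offset in $W$. If $\beta>2$, first learn a polynomial $\hat S$ as described next. From then on post $\hat u(q)\in\arg\max_{u\in W}(q+u)\hat S(u)$.

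The randomized version measures $k+1$ equally spaced points spanning $W$ to accuracy $h^\beta$ and interpolates.

The deterministic version learns from the variation in scores. Call a rule $\pi:I\to W$ *spread* if
$$\pi(q)-\pi(q')\ge c_0\,\frac{h}{|I|}\,(q'-q)\qquad\text{for all }q<q'\text{ in }I.$$
Start with $\hat S=0$. For $j=1,\dots,\lceil\log_2h^{-\beta}\rceil$:

1. Use a spread rule that minimizes, to within $2^{-j}$,
$$\sup_{q\in I}\Big[\max_{u\in W}(q+u)\hat S(u)-(q+\pi(q))\hat S(\pi(q))\Big].$$
2. Divide $I$ into $2k+1$ equal parts. In each odd-numbered part, the first $\lceil\Lambda4^j\rceil$ customers of this stage form a group.
3. When all groups are full, let $\hat S$ be the polynomial of degree at most $k$ whose average over each group's offsets equals that group's purchase frequency.

## 3 Theory

Recall the rates in (1).

**Theorem 1.** Let $\beta\ge2$, $p_{\max}=10$, and let $L$ be sufficiently large in terms of $\beta$. For all $T$ and $\epsilon$,
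$$\mathcal R_{\rm ran}\ge c\,\rho_{\rm ran},\qquad \mathcal R_{\rm det}\ge c\,\rho_{\rm det}.$$
Both bounds hold with uniform scores. The first holds even when the pairs $(q_t,e_t)$ are i.i.d. The second uses errors that depend on the past.

**Theorem 2.** For all $\beta\ge2$, $L$, $p_{\max}$, $T$ and $\epsilon$,
$$\mathcal R_{\rm ran}\le C(\rho_{\rm ran}+\sqrt T)\log^2T,\qquad \mathcal R_{\rm det}\le C(\rho_{\rm det}+\sqrt T)\log^2T.$$

The term $\sqrt T$ is absorbed if $\beta\le3$, and for every $\beta$ if $\epsilon\ge T^{-\beta/(4\beta-4)}$. We do not determine the rate in the remaining range.

**Remark 1.** The bound on $\mathcal R_{\rm ran}$ also applies to sellers who see the whole covariate, provided the dimension is unrestricted. Each construction has finitely many candidate error sequences. Let $x_t$ list $q_t$ and the value of $e_t/\epsilon$ under every candidate. Take $\hat\theta=(1,0,\dots,0)$, and obtain $\theta_0$ by adding $\epsilon$ to the coordinate of the true candidate. Then $\|x_t\|_\infty\le1$, $\|\hat\theta-\theta_0\|_1=\epsilon$, and $x_t$ reveals nothing beyond $q_t$. Thus no dimension-free version of Proposition 3 of Luo et al. can beat $\rho_{\rm ran}$.

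**Remark 2.** Some dispersion of the scores is needed to square the error. Suppose $S$ is smooth, $q_t$ always equals a point $q$ with two optimal prices, and $e_t=\pm\epsilon$ at random. The convex function $V$ has a kink at $q$, so the clairvoyant earns $V(q)+\Omega(\epsilon)$ on average. Every price earns at most $V(q)+O(\epsilon^2)$.

### 3.1 Proof Outline for Theorem 1

We deform a demand curve by bumps of width $h$ and height $h^\beta$. A seller who does not know their signs loses order $h^{2\beta-2}$ per period. If $\epsilon\ge h^\beta$, the error can cancel each bump at the price that was optimal before the deformation.

Information then comes only from departures from that price. A departure of size $w$ costs $w^2$ and yields information $h^{2\beta-2}w^2$. Learning all $1/h$ signs therefore costs $h^{1-2\beta}$, and balancing this against $h^{2\beta-2}T$ gives the plateau. Against a deterministic policy, the error can cancel the bump at the price actually posted.

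### 3.2 Proof Outline for Theorem 2

**Proposition 1.** Let $1/T\le h\le h_0$ for a small constant $h_0$.

(a) If $\epsilon\le h^{\beta-1}/32$, the randomized version has $\mathbb ER_T\le Ch^{2\beta-2}T+Ch^{1-2\beta}\log^2T$.

(b) If $\epsilon\le h^\beta/32$, the deterministic version has $\mathbb ER_T\le Ch^{2\beta-2}T+C(h^{-\beta-1}+h^{2-2\beta})\log^2T$.

To deduce Theorem 2, take respectively
$$h=\max\{T^{-\frac1{4\beta-3}},(32\epsilon)^{\frac1{\beta-1}}\},\qquad h=\max\{T^{-\frac1{3\beta-1}},T^{-\frac1{4\beta-4}},(32\epsilon)^{\frac1\beta}\}.$$
If $h>h_0$, the same bounds follow from $R_T\le p_{\max}T$. For $\mathcal R_{\rm ran}$, use the better of the two versions.

The following lemma takes the place of unimodality.

**Lemma 1.** For $q,q'\in[-1,2]$ and $|u|\le p_{\max}+2$,
$$c\,(q'-q)(u^*(q')-u)\le\Delta_q(u)\le\Delta_{q'}(u)+L|q-q'|\,|u-u^*(q)|.$$

Taking $u=u^*(q)$ shows that $u^*$ is nonincreasing. For a bin with midpoint $m$ and length $\lambda$, and large constants $M,C_2$, define
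$$\omega_I=u^*(m-M\lambda)-u^*(m+M\lambda),\qquad \operatorname{osc}(q)=u^*(q-C_2\eta)-u^*(q+C_2\eta).$$
There are $O(\log T)$ bin lengths. For each length, the intervals $[m-M\lambda,m+M\lambda]$ have bounded overlap. Since $u^*$ is bounded and monotone,
$$\sum_I\omega_I\le C\log T,\qquad \mathbb E\operatorname{osc}(q_t)\le C\eta. \tag{2}$$

Call a corridor *valid* if it contains $u^*(q)$ whenever $|q-m|\le\lambda$. The next two lemmas hold under the hypotheses of Proposition 1, until a sampling failure defined in Appendix A.3. Such a failure has probability at most $1/T$.

**Lemma 2.** Run Inner Algorithm A with a valid corridor of length $D>h$.

(a) $W'$ is valid and $|W'|\le\omega_I+D/4$. In particular, a stalled bin has $h<D\le4\omega_I$.

(b) The run has regret at most $C\Lambda Dh^{1-2\beta}$ if randomized, and $C\Lambda Dh^{-\beta-1}$ if deterministic.

(c) The point of $W\cap s\mathbb Z$ nearest to $u^*(m)$ has regret at most $C\lambda D$ for every customer of the bin. In the deterministic version, so does every point of $A$.

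**Lemma 3.** Consider a thin bin with a valid corridor and parent $I'$, with the convention $\omega_{I'}=1$ for an initial bin. After learning, each customer costs at most $C\eta(\operatorname{osc}(q_t)+\eta)$. For $\beta>2$, learning costs at most $C\Lambda h^{2-2\beta}$ if randomized, and
$$C\Lambda\big(h^{-\beta}+h^{2-2\beta}\omega_{I'}^{\gamma}\big),\qquad\gamma=\min\{1,\beta-2\},$$
if deterministic.

## 4 An Example with Linear Regret

After each episode, DIP fits a logistic regression of $y_t$ on $(1,x_t,p_t)$. It takes $\hat\theta$ to be minus the ratio of the coefficients of $x_t$ and $p_t$, projected onto an $\ell_1$ ball. In the next episode it posts the price $u+x_t^\top\hat\theta\in(0,p_{\max})$ that maximizes $(u+x_t^\top\hat\theta)U_t(u)$ over a grid of offsets. The confidence bounds $U_t(u)>0$ depend only on the past.

**Theorem 3.** Let $x_t$ be i.i.d. uniform on $\{-1,0,1\}$, $\theta_0=3/2$ and $p_{\max}=3$. Let
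$$S(u)=\exp\{(0.499^2-u^2)/2\}\quad\text{for }u\ge0.499,$$
and $S(u)=1$ otherwise. This market has a log-concave noise density and satisfies both assumptions of Luo et al. (2021). For any fixed tuning parameters with projection radius at least $3/2$, DIP has $\liminf_{T\to\infty}\mathbb ER_T/T>0$.

Their Theorem 1 remains correct here, because its estimation term is linear in $T$. The example shows that this term cannot be dropped. Under optimal pricing, customers who are charged more also buy more often, and the regression attributes this to the price.

## 5 Conclusion

With dispersed scores, randomized prices reduce the long-run cost of an estimation error to its square, even for multimodal revenue. When the noise is smoother, the necessary experiments create a plateau in the regret. Two questions remain open: the rates below $\sqrt T$ for $\beta>3$, and whether (1) can be attained without knowing $\epsilon$.

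## Appendix A: Technical Proofs

### A.1 Proof of Theorem 1

Scores are uniform throughout.

**The markets.** Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $[4,6]$ and $\chi(u)=u-5$ for $|u-5|\ge2$. For $\kappa\in(0,1/2]$ put
$$\psi(u)=\tfrac12-\kappa(u-5)-\chi(u),\qquad G(u)=\tfrac12\exp\Big(-\int_{-3}^u\frac{dv}{v+\psi(v)}\Big).$$
On $[-4,13]$ we have $u+\psi(u)\ge1/2$, and $G$ is decreasing with values in $[c,0.6]$.

Using fixed smooth cutoffs, extend $G|_{[-3,12]}$ to a survival function $S_0$ that equals $1$ below $-4$, is at most $G$ on $[12,13]$, and vanishes above $13$. Its derivatives are bounded uniformly in $\kappa$. The derivative of $(q+u)G(u)$ has the sign of $\psi(u)-q$, so the optimal offset is $u_0(q)=\psi^{-1}(q)$.

Let $a$ be a small constant, let $h\le h_0$, and suppose $\kappa\ge h^{\beta-2}/2$. Put $\zeta=ah^{\beta-1}$, so that $\zeta\le2ah\kappa$. Constants in the estimates below do not depend on $a$ until it is fixed.

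Place $n=\lfloor1/h\rfloor$ disjoint cells of length $h$, with centers $c_j$, in $[4.5,5.5]$. Fix a smooth $\varphi$ supported in $(-1/2,1/2)$, with $|\varphi|\le1$ and $\varphi(x)=x$ for $|x|\le1/4$. For $\sigma\in\{\pm1\}^n$ define
$$g_\sigma(u)=ah^\beta\sum_j\sigma_j\varphi\Big(\frac{u-c_j}h\Big),\qquad S_\sigma(u)=S_0(u+g_\sigma(u)).$$

Since $|g_\sigma'|\le C\zeta\le1/2$, each $S_\sigma$ is a survival function. The chain rule bounds its first two derivatives and gives Assumption 3. We have $\psi(3)>2$, $\psi(7)<-1$, and $S_\sigma=S_0$ outside the cells. Hence, for $q\in[-1,2]$, an optimal offset lies in $[3,7]$ and its price lies in $[2,9]$. Assumption 2 follows from Taylor's theorem.

**One-period losses.** Fix $q\in[0,1]$ and $|e|\le ah^\beta$. A feasible offset $u$ earns $(q+u)G(w)$, where $w=u-e+g_\sigma(u-e)$ and $|w-u|\le2\zeta h$. The derivative of this revenue in $u$ is
$$\frac{G(w)}{w+\psi(w)}\Big[\psi(u)-q-(q+u)g_\sigma'(u-e)+O(\zeta h)\Big]. \tag{3}$$
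The first factor lies in $[c,C]$. Let $Q_j=\{q:|u_0(q)-c_j|\le h/16\}$, an interval of length $\kappa h/8$. We draw three conclusions.

(i) *If $q\in Q_j$ and $\sigma_j(u-u_0(q))\ge0$, the regret is at least $c\zeta^2/\kappa$.* Take $\sigma_j=1$, the other sign being symmetric. On $[u_0-\zeta/\kappa,\ u_0+h/8]$ we have $g_\sigma'(u-e)=\zeta$, $q+u\ge4$ and $\psi(u)-q\le\zeta$. So the bracket in (3) is at most $-2\zeta$. To the right of this interval, $\psi(u)-q\le-\kappa h/8\le-\zeta/(16a)$, and the bracket stays negative. Now compare $u$ with $u_0-\zeta/\kappa$.

(ii) *If $\kappa=1/2$, the regret is at least $c(u-u_0(q))^2-C\zeta^2$.* The bracket is $\psi(u)-q+O(\zeta)$ and $\psi'\le-1/2$. Integrate from $u_0$ to $u$.

(iii) *If $|q-1/2|\ge2\kappa$ and $u\in[4.5,5.5]$, the regret is at least $c\kappa$.* On $[4,6]$ the bracket has constant sign and magnitude at least $\kappa/2$.

**Reduction to testing.** Give each $\sigma$ an error rule with $|e_t|\le ah^\beta$. Let $\bar R$ be the expected regret averaged over $\sigma$. Let $\bar K$ be the Kullback–Leibler divergence of the observed history under $\sigma$ from that with $\sigma_j$ flipped, averaged over $\sigma$ and $j$.

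Given $q_t\in Q_j$, the sign of $u_t-u_0(q_t)$ is a test of $\sigma_j$, and $q_t$ is independent of the past. By (i), Pinsker's inequality and Jensen's inequality,
$$\bar R\ge cTn\,\frac{\kappa h}8\,\frac{\zeta^2}\kappa\Big(1-\sqrt{\bar K/2}\Big).$$
Therefore
$$\bar K\le\tfrac12\quad\Longrightarrow\quad\bar R\ge c\zeta^2T. \tag{4}$$
To prove $\bar R\ge c\zeta^2T$, we may assume $\bar R\le\zeta^2T$. All purchase probabilities lie in $[c,1/2]$, so each period contributes to a divergence at most $C$ times their squared difference.

**Errors that hide the bumps.** Let $\epsilon>0$ and $\kappa=1/2$. The map $\mathrm{id}+g_\sigma$ is increasing and preserves each cell. Put $b_\sigma=\mathrm{id}-(\mathrm{id}+g_\sigma)^{-1}$. Then $|b_\sigma|\le ah^\beta$, $b_\sigma$ is $C\zeta$-Lipschitz, and
$$S_\sigma(u-b_\sigma(u))=S_0(u). \tag{5}$$

Take $h=\min\{h_0,\epsilon^{1/\beta},T^{-1/(4\beta-3)}\}$ and $e_t=b_\sigma(u_0(q_t))$. By (5), for every $\sigma$ the purchase probability at offset $u$ is within $C\zeta|u-u_0(q_t)|$ of $S_0(u)$. Flipping $\sigma_j$ changes it only if $u_0(q_t)$ or $u-e_t$ lies in cell $j$, which happens for at most two indices.

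The chain rule for divergence and (ii) give
$$\bar K\le Ch\zeta^2\,\mathbb E\sum_t(u_t-u_0(q_t))^2\le Ch\zeta^2(\bar R+\zeta^2T)\le Ca^4h^{4\beta-3}T\le\tfrac12.$$
Now (4) yields the middle term of $\rho_{\rm ran}$.

**Deterministic policies.** Take $\kappa=1/2$ and $h=\min\{h_0,\epsilon^{1/\beta}\}$. The offset $u_t$ is a function of the past and $q_t$, so $e_t=b_\sigma(u_t)$ is admissible. By (5), $\bar K=0$. Thus $\bar R\ge c\epsilon^{2-2/\beta}T$.

**The term without error.** Take $e_t=0$, $h=\min\{h_0,T^{-1/(3\beta-1)}\}$ and $\kappa=h^{\beta-2}/2$. By (iii), the expected number of offsets in $[4.5,5.5]$ is at most $4\kappa T+C\bar R/\kappa\le C\kappa T$. Each contributes at most $Ca^2h^{2\beta}$ to the divergence of one index. Hence $\bar K\le Ca^2h^{3\beta-1}T\le1/2$, and (4) gives $cT^{(\beta+1)/(3\beta-1)}$.

**The term $\epsilon^2T$.** Use $S_0$ with $\kappa=1/2$, and let $e_t=\pm\epsilon/4$ with independent fair signs. For a true mean $q\in[0,1]$ the optimal price is $6-q$. By (ii) with $a=0$, a price $p$ loses at least $c(p-6+q)^2$. So every price has expected loss at least $c\epsilon^2$ when $q_t\in[1/4,3/4]$.

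Taking the largest applicable bound proves both claims. ∎

### A.2 Proof of Lemma 1

Let $w=u^*(q')$ and $d=q'-q$. For the lower bound we may assume $d(w-u)>0$. Put $X=(q+w)S(w)-(q+u)S(u)\le\Delta_q(u)$. Since $S$ is nonincreasing,
$$X=\Delta_{q'}(u)+d\,(S(u)-S(w))\ge|d|\,|S(u)-S(w)|.$$
Also $(w-u)S(w)=X+(q+u)(S(u)-S(w))$. Therefore
$$|w-u|S(w)\le X\big(1+|q+u|/|d|\big).$$
The lower bound follows because $S(w)\ge1/(Lp_{\max})$.

For the upper bound, let $v=u^*(q)$. Then
$$\Delta_q(u)=(q'+v)S(v)-(q'+u)S(u)+(q-q')(S(v)-S(u))\le\Delta_{q'}(u)+L|q-q'||u-v|.\qquad∎$$

### A.3 Proof of Lemma 2

**Preliminaries.** The constants $C_1$ and $M$ chosen below do not depend on $\lambda_0$. Choose $1/\lambda_0$ to be an integer at least $\max\{4L,M,2p_{\max}\}$, and then take $h_0$ small. Since $p^*(q)\ge V(q)\ge1/L$, the initial corridors are valid. All posted prices, and all prices to which we apply the quadratic bound, lie in $[0,p_{\max}]$. Every bin has length $\lambda\ge2\eta$.

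For a randomized measurement, define $\bar S(u)=n^{-1}\sum_tS(u-e_t)$. The variables $Ky_t1\{u_t=u\}-S(u-e_t)$ are martingale differences. Their absolute values and conditional variances are at most $K$. The martingale Bernstein inequality gives $|\hat S(u)-\bar S(u)|\le\alpha$, except with probability $2e^{-c\Lambda}$.

For a deterministic measurement, define $\bar S=S$. Azuma's inequality gives the same statement with $\alpha+L\epsilon$ in place of $\alpha$.

In stage $j$ of the deterministic Inner Algorithm B, Azuma's inequality puts each group frequency within $2^{-j}+L\epsilon$ of the group average of $S(u_t)$. By Assumption 1 and a Chernoff bound, the stage uses at most $C\Lambda4^j$ customers. Each statement fails with probability at most $Ce^{-c\Lambda}$.

A *sampling failure* is a violation of any of these statements. At most $T$ measurements or stages receive a customer, and a completed one has at most $T$ estimates. For large $C_0$, a failure thus has probability at most $1/T$. We stop the process at the first failure, which changes the expected regret by at most $p_{\max}$.

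**Part (a).** In every stage, $2^{-j}\ge\delta/2\ge h^\beta$. By Cramer's rule, the Lagrange polynomials of the chosen points are bounded by $1$ on the points of $A_j$ in their piece. When $\beta>2$, $\bar S$ satisfies Assumption 3, so on each piece it is within $Ch^\beta$ of a polynomial of degree $k$. Hence, for every $\beta\ge2$,
$$|\hat S-\bar S|\le C2^{-j}\quad\text{on }A_j.$$

Call $u\in A_1$ *good* if it is within $s$ of $u^*(q')$ for some $q'$ with $|q'-m|\le\lambda$. For a good $u$, any $q\in I$ and any $|e|\le\epsilon$, Lemma 1 and Assumption 2 give
$$r(q,e,u)\le L(s+\epsilon)^2+2L\lambda(D+\epsilon)\le C\delta. \tag{6}$$

Let $\bar r(u)$ be the stage average of $r(m,e_t,u)$ in the randomized version, and $\Delta_m(u)$ in the deterministic one. It is nonnegative and equals a constant minus $(m+u)\bar S(u)$. By (6), a large $C_1$ ensures that no good point is removed. So $W'$ is valid. Comparison with a good point also shows that every survivor of stage $j$ has $\bar r(u)\le C2^{-j}$.

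Thus each $u\in A$ satisfies $\Delta_{m+e}(u-e)\le C\lambda D$ for some $|e|\le\epsilon$. Apply Lemma 1 with $q'=m\pm M\lambda$. It shows that $u$ is within $\epsilon+CD/M$ of $[u^*(m+M\lambda),u^*(m-M\lambda)]$. Take $M\ge32C$. Since $\epsilon\le D/32$ and $s\le D/16$, we obtain $|W'|\le\omega_I+D/4$.

**Parts (b) and (c).** Stage $j$ uses at most $C\Lambda(D/h)4^j$ customers. Each costs at most $L(D+\epsilon)^2\le4LD^2$. So the regret is at most $C\Lambda(D/h)\lambda^{-2}\le C\Lambda Dh^{1-2\beta}$.

In the deterministic version, we use that $V$ and $S$ are Lipschitz, so $|r(q,e,u)-\Delta_q(u)|\le C\epsilon$. Lemma 1 then gives, for $u\in A_j$,
$$r(q,e,u)\le\Delta_m(u)+L\delta+C\epsilon\le C2^{-j}.$$
Summing over stages gives $C\Lambda D/(h\delta)\le C\Lambda Dh^{-\beta-1}$. The same inequality for the final set, together with (6), proves (c). ∎

### A.4 Proof of Lemma 3

Every offset in $W$ costs at most $4Lh^2$. This settles $\beta=2$, where $\eta=h$. Let $\beta>2$. We first show that learning ends with
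$$|\hat S-S|+|\hat S'-S'|\le C\eta\quad\text{on }W. \tag{7}$$

**Randomized learning.** Compare $\hat S$ with a Taylor polynomial of $\bar S$. This gives $|\hat S-\bar S|\le Ch^\beta$ and $|\hat S'-\bar S'|\le C\eta$. Both $|\bar S-S|$ and $|\bar S'-S'|$ are at most $L\epsilon$, so (7) holds. The cost is at most $C\Lambda h^{-2\beta}h^2$.

**Deterministic learning.** Under a spread rule, the offsets of different groups lie in intervals at least $c_0h/(2k+1)$ apart. A polynomial attains each of its group averages in the corresponding interval. By Lagrange interpolation, a polynomial of degree at most $k$ with group averages bounded by $\alpha$ is bounded by $C\alpha$ on $W$. Its derivative is bounded by $C\alpha/h$.

This shows that $\hat S$ is well defined. Apply the same bounds to $\hat S$ minus a Taylor polynomial of $S$. We get $|\hat S-S|\le C2^{-j}$ after stage $j$, and (7) after the last stage.

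Let $\mu=\inf_\pi\sup_{q\in I}\Delta_q(\pi(q))$, with the infimum over spread rules. A customer in stage $j$ costs at most $\mu+C2^{-j}$. So learning costs at most $C\Lambda(\mu h^{-2\beta}+h^{-\beta})$. It remains to show
$$\mu\le Ch^2\omega_{I'}^\gamma. \tag{8}$$
The decreasing linear map from $I$ onto $W$ is spread if $c_0\le1$. Hence $\mu\le Lh^2$, which covers initial bins.

Otherwise write $\omega=\omega_{I'}\ge h/4$. Let $Q\supseteq I$ be the interval of length $2M|I'|$ that defines $\omega$. Let $U$ be the convex hull of $u^*(Q)\cup W$, so $|U|\le5\omega$. The second derivative of revenue is $H(q,u)=2S'(u)+(q+u)S''(u)$.

The first-order condition is $S(u^*(q))+p^*(q)S'(u^*(q))=0$, so $|S'(u^*(q))|\in[c,L]$. For $q<q'$ in $Q$, the two first-order conditions and the mean value theorem give some $\tilde u\in U$ with
$$(q'-q)\,|S'(u^*(q'))|=|H(q,\tilde u)|\,\big(u^*(q)-u^*(q')\big). \tag{9}$$
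At the endpoints of $Q$, this yields $|Q|\le C\omega$. Consequently $H$ varies by at most $C_3\omega^\gamma$ on $Q\times U$. Let $H_{\max}$ be the maximum of $|H|$ there.

- If $H_{\max}\le2C_3\omega^\gamma$, Taylor's theorem bounds $\Delta_q(u)$ by $H_{\max}h^2/2$ on $I\times W$. This gives (8).
- Otherwise $|H|\ge H_{\max}/2$ throughout. By (9), all difference quotients of $-u^*$ on $Q$ agree up to a constant factor. Each is therefore at least $c\omega/|Q|\ge c_0h/|I|$, which fixes $c_0$. So $u^*$ is itself spread and $\mu=0$.

**After learning.** By (7), $\Delta_q(\hat u)\le C\eta|\hat u-u^*(q)|$. Let $d$ be the distance from $\hat u$ to $[u^*(q+C_2\eta),u^*(q-C_2\eta)]$. Lemma 1 gives
$$cC_2\eta d\le C\eta(d+\operatorname{osc}(q)).$$
For large $C_2$, it follows that $d\le\operatorname{osc}(q)$. Thus $|\hat u-u^*(q)|\le2\operatorname{osc}(q)$.

Under error $e$ the best offset is $u'=u^*(q+e)+e$, and $|u'-\hat u|\le3\operatorname{osc}(q)+\epsilon$. The function $(q+u)[S(u-e)-S(u)]$ is $C\epsilon$-Lipschitz on feasible offsets. Hence
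$$r(q,e,\hat u)\le\Delta_q(\hat u)+C\epsilon|u'-\hat u|\le C\eta(\operatorname{osc}(q)+\eta).\qquad∎$$

### A.5 Proof of Proposition 1

Validity passes from a bin to its halves, so all corridors are valid by Lemma 2(a). Stalled bins have $\omega_I\ge h/4$. By (2), there are at most $Ch^{-1}\log T$ bins.

A child of $I'$ starts with a corridor of length at most $4\omega_{I'}$. Within a bin, the corridor at least halves between runs. So the sum of $D$ over all runs of Inner Algorithm A is at most $C\log T$. Lemma 2(b) then bounds their total regret as required.

Lemma 3 bounds the learning cost of the thin bins. In the deterministic case we also use
$$\sum_{I'\text{ stalled}}\omega_{I'}^\gamma\le Ch^{\gamma-1}\log T,\qquad h^{2-2\beta}h^{\gamma-1}=\max\{h^{-\beta-1},h^{2-2\beta}\}.$$

In a terminal bin, $h^\beta\le\lambda D\le16\eta\omega_I\le16\eta\operatorname{osc}(q)$ for all $q\in I$, provided $C_2\ge4M+2$. The offsets in Lemma 2(c) therefore cost at most $C\eta\operatorname{osc}(q_t)$ per customer.

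For losses in $[0,1]$, Exp3 with $K$ arms and rate $\nu$ has expected regret at most $\nu^{-1}\log K+\nu K\,\mathbb EN/2$ against any fixed arm, where $N$ is the number of rounds played (Bubeck and Cesa-Bianchi, 2012, proof of Theorem 3.1). That proof takes expectations of a pathwise inequality, so it allows adaptive losses and stopping.

Here $K\le CDh^{-\beta/2}$. So Exp3 adds at most $C\Lambda Dh^{-3\beta/2}$ per terminal bin and $Ch^\beta\le C\eta\operatorname{osc}(q_t)$ per customer of such a bin. The former amounts sum to at most $Ch^{1-2\beta}\log^2T$, since $3\beta/2\le2\beta-1$.

Finally, by (2), the per-customer costs in thin and terminal bins have total expectation at most $C\eta^2T=Ch^{2\beta-2}T$. ∎

### A.6 Proof of Theorem 3

For covariate $x$, the revenue has a unique maximizer. It solves $p(p-3x/2)=1$, so it equals $2^x$. The optimal offsets $2,1,1/2$ exceed $0.499$, so the revenue is smooth near each maximizer. This gives the quadratic condition. The noise density is a truncated Rayleigh density, which is bounded and log-concave.

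Let $\ell_i$ be the length of episode $i$. Episode lengths double, so it suffices to show that episodes $i$ and $i+1$ together have expected regret $\Omega(\ell_i)$. Suppose instead that this regret is $o(\ell_i)$ along a subsequence.

**The estimate is biased.** Along the subsequence, the average of $|p_t-2^{x_t}|$ over episode $i$ tends to zero in probability. By the martingale law of large numbers, the normalized logistic loss converges pointwise in probability to its population value under the prices $2^x$.

The three vectors $(1,x,2^x)$ are linearly independent. So the limit has a unique minimizer $(a_0,a_1,a_2)$, which fits the three purchase probabilities exactly:
$$a_0+a_1x+a_22^x=\log\frac{S(2^{-x})}{1-S(2^{-x})}\approx-1.709,\ 0.786,\ 7.602\qquad(x=-1,0,1).$$
This gives $a_1\approx-1.83$ and $a_2\approx8.64$.

If random convex functions converge pointwise in probability to a function with a unique minimizer, their minimizers converge to it in probability (Newey and McFadden, 1994, Theorem 2.7). Hence $\hat\theta\to-a_1/a_2\approx0.21$. In particular, $\hat\theta\in(0,1/2)$ with probability tending to one.

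**The next episode is costly.** On this event, fix a period of episode $i+1$ and its past. Let $u_0,u_1$ be the offsets DIP would choose for $x=0,1$. Suppose both resulting prices are within $1/4$ of optimal. Then $u_0\le5/4<u_1$, and both offsets are feasible for both covariates. The selection rule gives
$$u_0U_t(u_0)\ge u_1U_t(u_1),\qquad (u_1+\hat\theta)U_t(u_1)\ge(u_0+\hat\theta)U_t(u_0).$$
Multiplying these inequalities yields $\hat\theta u_0\ge\hat\theta u_1$, a contradiction.

So the conditional expected regret in each such period is bounded below by a positive constant. Forcing one initial trial of each offset affects only $O(\ell_i^{1/6})$ periods in expectation. Episode $i+1$ therefore has expected regret $\Omega(\ell_i)$, contrary to the choice of the subsequence. ∎
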